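# Nonexistence of Oscillations in Cyclic Gene Regulatory Networks with Time Delay: An Exact Slope Condition and the Kalman Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when bounds on the slopes of the regulation functions rule out oscillations in a cyclic gene regulatory network with constant time delays. The genes may have different rates and delays. The regulation functions are bounded and continuously differentiable, but need not be monotone. We first show that areas contract whenever one linear system, the negative feedback ring built from the largest slopes, is asymptotically stable. We then prove that every solution converges to an equilibrium under this condition. The condition is necessary and sufficient for convergence in all networks with the given slope bounds.

The same argument proves the Kalman conjecture, with a uniform exponential rate, for unidirectional rings of strictly damped first-order stages with constant delays and any number of nonlinearities.

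For an individual network with Hill functions, the slope condition is in general only sufficient. We show, however, that local instability is necessary and sufficient for oscillations near every negative feedback Hill network that is at its stability limit and has its equilibrium at the inflection points.

## 1 Introduction

Delayed negative feedback is a basic source of rhythms in gene expression. It underlies the model of Goodwin (1965), the Repressilator (Elowitz and Leibler, 2000) and the Hes7 segmentation clock (Hirata et al., 2004). The regulation functions of such circuits are rarely known in detail. It is therefore useful to decide from rates, delays and slope bounds alone whether a circuit can oscillate.

Takada et al. (2012) derived graphical and analytic conditions for the existence of oscillations in cyclic networks with time delay. Their conditions characterize local instability of the equilibrium. They also showed that, when the parameters and the slopes range over intervals, a single extreme choice decides robust instability. As they point out, failure of their conditions does not exclude oscillations. A stable equilibrium of a cyclic system can indeed coexist with a periodic orbit (Jovanović et al., 2008).

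The natural candidate for an exact nonexistence condition is stability of the linearization for *every* admissible slope. The assertion that this implies global stability is the Kalman conjecture (Kalman, 1957). It is false for general systems, even with one nonlinearity and no delay (Fitts, 1966; Barabanov, 1988).

Several global results are available for cyclic systems. Without delay, the secant condition gives global stability under sector bounds (Arcak and Sontag, 2006), but it reaches the linear stability limit only for equal degradation rates. With delay, a negative feedback Hill network is globally stable if its loop gain at the equilibrium is below one (Ahsen et al., 2014). This condition makes no use of the size of the delay. For a single nonlinearity, frequency criteria such as that of Cho and Narendra (1968) can reach the linear limit.

The closest earlier work uses contraction of areas. Wang et al. (2010) proved global stability of delay-free monotone systems with negative feedback by majorizing the second compound of the Jacobian. For ordinary differential equations, area contraction implies convergence even without monotonicity (Smith, 1986; Li and Muldowney, 1995). The delay-free case of our Theorem 1 can be obtained by combining these ideas. That convergence proof, however, relies on Pugh's closing lemma, which is a finite-dimensional result. For delay equations, Mallet-Paret and Nussbaum (2013) established positivity of compound evolutions in the scalar case, and Anikushin and Romanov (2026) test area contraction by frequency inequalities. To our knowledge, no exact condition was known for a heterogeneous delayed ring with several nonlinearities.

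This paper has three aims:

(i) to find the exact slope condition for convergence of all bounded solutions, without monotonicity (Theorems 1 and 3);

(ii) to prove the Kalman conjecture for strictly damped rings with delay (Theorem 2);

(iii) to show that the instability condition of Takada et al. is also necessary for oscillations on an open set of Hill networks (Theorem 4).

The proof has two main ingredients. The first is an explicit trigonometric bound for the $2\times2$ minors of the variational equation. The second is a surface that spans a trajectory and has area at most a constant times $\int|\dot x|^2dt$. Stokes' theorem on this surface replaces the closing lemma.

Section 2 introduces the model and its linear stability limit. Area contraction is proved in Section 3, and the two general theorems in Section 4. Section 5 expresses the results in biochemical parameters. Section 6 gives an example, and Section 7 concludes. The proof of Theorem 4 is in Appendix A.

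## 2 Model and Linear Stability Limit

### 2.1 Cyclic gene regulatory networks with time delay

Following Takada et al. (2012), we consider

$$
\begin{cases}
\dot r_i(t)=-a_ir_i(t)+\beta_if_i\big(p_{i-1}(t-\tau_{p_{i-1}})\big),\\
\dot p_i(t)=-b_ip_i(t)+c_ir_i(t-\tau_{r_i}),
\end{cases}
\qquad i=1,\dots,N, \tag{1}
$$

with indices modulo $N$. Here $r_i$ and $p_i$ are the mRNA and protein levels. The rates $a_i,b_i,c_i,\beta_i$ are positive and the delays are nonnegative. Each $f_i:\mathbb R_+\to\mathbb R_+$ is bounded and $C^1$. We consider nonnegative initial data, for which solutions remain nonnegative and bounded.

We say that (1) has *negative feedback* if every $f_i'$ is nonzero on $(0,\infty)$ and their product is negative. We write

$$
R_i^2:=\frac{c_i\beta_i}{a_ib_i},\qquad \tau:=\sum_{i=1}^N(\tau_{r_i}+\tau_{p_i}).
$$

Note that $\tau$ is the total delay, whereas Takada et al. use this letter for the average delay.

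### 2.2 Reduction to a ring with one delay

List the variables as $r_1,p_1,\dots,r_N,p_N$. Advance each one in time by the delay accumulated on the path from $p_N$ to it, using the whole loop for $p_N$ itself. Then (1) takes the form

$$
\dot x_k(t)=g_k\big(x_k(t),x_{k-1}(t)\big)\quad(k=1,\dots,n),\qquad x_0(t):=x_n(t-\tau), \tag{2}
$$

with $n=2N$. The same shift applies to any unidirectional ring with constant delays in its links. We study (2) for all $n\ge1$ under the following assumption, which also permits nonlinear degradation.

**Assumption 1.** Each $g_k$ is $C^1$ on $\mathbb R^2$, and there are positive constants $d_k,\gamma_k,A$ such that

$$
d_k\le-\partial_1g_k\le A,\qquad |\partial_2g_k|\le\gamma_k .
$$

For (1) with bounded slopes, we continue each $f_i$ affinely to negative arguments.

Let $\omega_c>0$ be the unique solution of

$$
\sum_{k=1}^n\arctan\frac{\omega_c}{d_k}+\omega_c\tau=\pi, \tag{3}
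$$

and define

$$
\Gamma:=\prod_{k=1}^n\gamma_k,\qquad \Gamma_c:=\prod_{k=1}^n\sqrt{d_k^2+\omega_c^2}. \tag{4}
$$

If $\tau=0$ and $n\le2$, then (3) has no solution and we set $\Gamma_c:=\infty$.

The linear negative feedback ring with rates $d_k$ and gains $\gamma_k$ has the characteristic equation

$$
\prod_{k=1}^n(s+d_k)+\Gamma e^{-s\tau}=0. \tag{5}
$$

Both the modulus and the argument of $e^{j\omega\tau}\prod_k(j\omega+d_k)$ increase with $\omega\ge0$. By the Nyquist criterion, all roots of (5) have negative real part if and only if $\Gamma<\Gamma_c$. At $\Gamma=\Gamma_c$, the roots $\pm j\omega_c$ are simple and all others have negative real part. This is the linear stability limit used by Takada et al. (2012).

### 2.3 Notation

The state of (2) is

$$
X(t)=\big(x_1(t),\dots,x_{n-1}(t),x_n(t+\cdot)\big)\in\mathbb R^{n-1}\times C([-\tau,0]),
$$

with the maximum norm. The *coordinates* of a state $Z$ are its first $n-1$ entries $Z_k$ and the values of its last entry. The values of the last entry at $0$ and $-\tau$ are denoted by $Z_n$ and $Z_0$.

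The letter $C$ denotes constants that depend only on $n$, $\tau$ and the bounds in Assumption 1. A constant $C_r$ may also depend on a time $r$. The solution map $\Phi_r$ is $C^1$ (Hale and Verduyn Lunel, 1993). With $g_*:=\max_k|g_k(0,0)|$, Gronwall's inequality gives

$$
\|D\Phi_s(Z)\|\le C_r,\qquad \|\Phi_s(Z)\|\le C_r(\|Z\|+g_*)\qquad(0\le s\le r). \tag{6}
$$

## 3 Contraction of Areas in the Linearized Model

The variational equation along any solution of (2) has the form

$$
\dot u_k=-\mu_k(t)u_k+w_k(t)u_{k-1},\qquad u_0(t)=u_n(t-\tau), \tag{7}
$$

with continuous coefficients satisfying $d_k\le\mu_k\le A$ and $|w_k|\le\gamma_k$. For two states, define

$$
\|U\wedge V\|:=\sup\big|\ell(U)\ell'(V)-\ell'(U)\ell(V)\big|,
$$

where $\ell$ and $\ell'$ range over the coordinates.

**Lemma 1.** *Suppose $\Gamma<\Gamma_c$. Then there are $C,\eta>0$, depending only on $n$, $\tau$ and the coefficient bounds, such that any two solutions of (7) satisfy*

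$$
\|U(t)\wedge V(t)\|\le Ce^{-\eta t}\|U(0)\|\,\|V(0)\|\qquad(t\ge0). \tag{8}
$$

**Proof.** If $\tau=0$ and $n=1$, the left side vanishes. If $\tau=0$ and $n=2$, the claim follows from Liouville's formula. We may thus assume $\Gamma_c<\infty$.

*Step 1: normalization.* Multiplying the solutions by $e^{\delta t}$ replaces $d_k$ by $d_k-\delta$ and $\gamma_1$ by $\gamma_1e^{\delta\tau}$. The inequality $\Gamma<\Gamma_c$ persists for small $\delta>0$. Hence it suffices to prove (8) with $\eta=0$.

Write $\omega=\omega_c$ and put

$$
\rho_k:=\sqrt{d_k^2+\omega^2},\qquad \vartheta_k:=\arctan\frac{\omega}{d_k},\qquad \varphi_k:=\vartheta_1+\dots+\vartheta_k,\qquad\varphi_0:=0 .
$$

By (3), $\varphi_n+\omega\tau=\pi$. After multiplying $u_1,\dots,u_{n-1}$ by positive constants, we may assume

$$
\gamma_k=q\rho_k\quad(k=1,\dots,n),\qquad q:=(\Gamma/\Gamma_c)^{1/n}<1 .
$$

*Step 2: equations for the minors.* For $0\le k\le l\le n$ and $0\le t-s\le\tau$, define

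$$
D_{kl}(t):=u_k(t)v_l(t)-v_k(t)u_l(t),\qquad E_k(t,s):=u_k(t)v_n(s)-v_k(t)u_n(s).
$$

Then $D_{kk}=0$, and (7) gives

$$
\begin{aligned}
\dot D_{kl}&=-(\mu_k+\mu_l)D_{kl}+w_kD_{k-1,l}+w_lD_{k,l-1}&&(1\le k<l\le n),\\
\partial_tE_k&=-\mu_kE_k+w_kE_{k-1}&&(1\le k\le n).
\end{aligned} \tag{9}
$$

These equations are closed by the identities

$$
E_k(s,s)=D_{kn}(s),\qquad D_{0l}(t)=-E_l(t,t-\tau),\qquad E_0(t,s)=-E_n(s,t-\tau). \tag{10}
$$

*Step 3: comparison functions.* For $0\le\theta\le\tau$, define

$$
\bar D_{kl}:=\sin(\varphi_l-\varphi_k),\qquad \bar E_k(\theta):=\sin(\varphi_n-\varphi_k+\omega\theta).
$$

All the angles lie in $[0,\pi]$, so these quantities are nonnegative. The identity $\rho_k\sin(\psi\pm\vartheta_k)=d_k\sin\psi\pm\omega\cos\psi$ yields

$$
\begin{aligned}
0&=-(d_k+d_l)\bar D_{kl}+\rho_k\bar D_{k-1,l}+\rho_l\bar D_{k,l-1},\\
\bar E_k'&=-d_k\bar E_k+\rho_k\bar E_{k-1}.
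\end{aligned} \tag{11}
$$

Since $\varphi_n+\omega\tau=\pi$, we also have

$$
\bar E_k(0)=\bar D_{kn},\qquad \bar D_{0l}=\bar E_l(\tau),\qquad \bar E_0(\theta)=\bar E_n(\tau-\theta). \tag{12}
$$

*Step 4: comparison.* For $T\ge2\tau$, let $M(T)$ be the least constant $M\ge0$ such that

$$
|D_{kl}(t)|\le M\bar D_{kl}\quad(1\le k<l\le n),\qquad |E_k(t,s)|\le M\bar E_k(t-s)\quad(1\le k\le n) \tag{13}
$$

whenever $0\le s\le t\le T$ and $t-s\le\tau$.

The comparison functions in (13) have positive lower bounds, except for $\bar E_n$. For that one, $\bar E_n(\theta)=\sin\omega\theta\ge\theta/C$, because $\omega\tau<\pi$. Since $E_n(s,s)=0$, equation (9) gives $E_n(t,s)=O(t-s)$. Consequently $M(T)$ is finite, and

$$
M(2\tau)\le C\|U(0)\|\,\|V(0)\|.
$$

Put $M=M(T)$ and $M'=\max\{M(2\tau),qM\}$. For $\tau\le t\le T$, relations (10) and (12) give $|D_{0l}(t)|\le M\bar D_{0l}$. Then (9) and (11) imply, almost everywhere,

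$$
\frac{d}{dt}|D_{kl}|\le(d_k+d_l)\big(qM\bar D_{kl}-|D_{kl}|\big).
$$

Hence $|D_{kl}|\le M'\bar D_{kl}$ on $[0,T]$.

Next fix $s\ge\tau$. By (10) and (12), $|E_0(t,s)|\le M\bar E_0(t-s)$. For $1\le k\le n$, we therefore have

$$
\partial_t|E_k|\le-d_k|E_k|+M'\rho_k\bar E_{k-1},\qquad |E_k(s,s)|\le M'\bar E_k(0).
$$

Comparison with (11) gives $|E_k(t,s)|\le M'\bar E_k(t-s)$. For $s\le\tau$ the same bound holds because $t\le2\tau$.

Thus $M\le M'$. Since $q<1$, it follows that $M(T)\le M(2\tau)$ for every $T$.

For $t\ge\tau$, each minor of $U(t)$ and $V(t)$ equals, up to sign, some $D_{kl}(t)$, $E_k(t,s)$ or $E_n(s',s)$ with $t-\tau\le s\le s'\le t$. For $t\le\tau$, Gronwall's inequality suffices. This proves (8) with $\eta=0$, and hence the lemma. □

## 4 Condition for the Nonexistence of Oscillations

### 4.1 An integral estimate

We first construct a curve that a solution stays close to whenever it moves slowly.

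By Assumption 1, the equation $g_k(\xi,y)=0$ has a unique solution $\xi=h_k(y)$. The function $h_k$ is $C^1$ and $|h_k'|\le\gamma_k/d_k$. Put $h:=h_n\circ\dots\circ h_1$.

Let $m(\xi)$ be the state whose last entry is the constant $\xi$ and whose $k$-th entry, for $k<n$, is $h_k\circ\dots\circ h_1(\xi)$. The curve $m$ is $C^1$, with $\|m'\|\le C$ and $\|m(0)\|\le Cg_*$. The equilibria of (2) are exactly the points $m(\xi)$ with $h(\xi)=\xi$.

For $t\ge\tau$, the curve $X(t)$ is $C^1$, and

$$
|x_k-h_k(x_{k-1})|\le|\dot x_k|/d_k,\qquad |x_n(t-\theta)-x_n(t)|\le\tau\|\dot X(t)\|\quad(0\le\theta\le\tau).
$$

Induction on $k$ gives

$$
\|X(t)-m(x_n(t))\|+|x_n(t)-h(x_n(t))|\le C\|\dot X(t)\|. \tag{14}
$$

Define $J(s,t):=\sum_{k=1}^n\int_s^t\dot x_k^2$. We claim that

$$
\int_{2\tau}^T\|\dot X(t)\|^2dt\le CJ(0,T). \tag{15}
$$

This is clear for $\tau=0$. For $\tau>0$, it follows by integrating

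$$
\sup_{[t-\tau,t]}\dot x_n^2\le C\int_{t-\tau}^t(\dot x_n^2+\ddot x_n^2)
$$

and using $|\ddot x_n|\le A|\dot x_n|+\gamma_n|\dot x_{n-1}|$, which holds after time $\tau$.

**Lemma 2.** *Consider the system (2). Suppose Assumption 1 holds and $\Gamma<\Gamma_c$. Then every solution satisfies*

$$
J(0,T)\le C\big(\|X(0)\|+\|X(T)\|+g_*\big)^2\qquad(T\ge0). \tag{16}
$$

**Proof.** Let $B:=\|X(0)\|+\|X(T)\|+g_*$. By (6), we may assume $T>2\tau$. Join the trajectory to the curve $m$ by the $C^1$ surface

$$
S(t,\sigma):=(1-\sigma)\,m(x_n(t))+\sigma X(t),\qquad(t,\sigma)\in\mathcal R:=[2\tau,T]\times[0,1].
$$

By (14) and the bound on $m'$, both $\|\partial_tS\|$ and $\|\partial_\sigma S\|$ are at most $C\|\dot X(t)\|$.

For $r>0$, put $Y:=\Phi_r\circ S$. The vectors $\partial_tY$ and $\partial_\sigma Y$ are the states at time $r$ of two solutions of the same variational equation. Lemma 1 gives

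$$
\|\partial_tY\wedge\partial_\sigma Y\|\le Ce^{-\eta r}\|\dot X(t)\|^2 .
$$

We apply Stokes' theorem, which is valid for $C^1$ maps, to the form

$$
\alpha:=\sum_{k=1}^ng_k(Y_k,Y_{k-1})\,dY_k,\qquad d\alpha=\sum_{k=1}^n\partial_2g_k\;dY_{k-1}\wedge dY_k .
$$

Together with (15), this yields

$$
\Big|\int_{\partial\mathcal R}\alpha\Big|\le C_1e^{-\eta r}J(0,T), \tag{17}
$$

where $C_1$ is independent of $r$ and $T$. We now evaluate the sides of $\mathcal R$.

- On $\sigma=1$, we have $Y=X(t+r)$. The integral of $\alpha$ is $J(2\tau+r,T+r)$.
- On $\sigma=0$, the map $Y$ depends on $t$ only through the scalar $x_n(t)$. The integral therefore equals $\int_{x_n(2\tau)}^{x_n(T)}P(\xi)\,d\xi$, where $P(\xi)\,d\xi$ is the same form evaluated along $\xi\mapsto\Phi_r(m(\xi))$. By (6), $|P(\xi)|\le C_r(|\xi|+g_*)$. This side contributes at most $C_rB^2$ in absolute value.
- On $t=2\tau$ and $t=T$, both the length of the path and the size of each $g_k$ are at most $C_rB$. These sides contribute at most $C_rB^2$.

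Also $J(0,2\tau+r)\le C_rB^2$ by (6). Therefore

$$
J(0,T)\le J(0,T+r)\le C_1e^{-\eta r}J(0,T)+C_rB^2 .
$$

Choosing $r$ so that $C_1e^{-\eta r}\le1/2$ proves (16). □

### 4.2 Convergence to an equilibrium

The next theorem places no restriction on the signs of the links or on the set of equilibria.

**Theorem 1.** *Consider the system (2). Suppose Assumption 1 holds and $\Gamma<\Gamma_c$. Then every solution that is bounded for $t\ge0$ converges to an equilibrium.*

**Proof.** Lemma 2 gives $\dot x\in L^2(0,\infty)$. Since $\dot x$ is uniformly continuous, $\dot x(t)\to0$. By (14), $X(t)-m(x_n(t))\to0$, and every limit point of $x_n(t)$ is a fixed point of $h$. These limit points form a compact interval $I$. It remains to show that $I$ is a single point.

We use the usual argument for a normally attracting curve of equilibria (cf. Hale and Raugel, 1992). Suppose $\xi_0$ is an interior point of $I$. Put

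$$
e:=m(\xi_0),\qquad Q(Z):=Z-m(Z_n).
$$

All points of $m(I)$ are equilibria, so $D\Phi_r(e)m'(\xi_0)=m'(\xi_0)$. The $n$-th coordinate of $m'(\xi_0)$ is $1$. Thus each coordinate of

$$
DQ(e)U=U-U_n\,m'(\xi_0)
$$

is a minor of $U$ and $m'(\xi_0)$. By Lemma 1, $\|D(Q\circ\Phi_r)(e)\|\le Ce^{-\eta r}$.

Fix $r$ so large that $\|D(Q\circ\Phi_r)\|\le1/2$ near $e$. For $Z$ near $e$, the point $m(Z_n)$ is an equilibrium at which $Q\circ\Phi_r$ vanishes. Comparing $Z$ with this point gives

$$
\|Q(\Phi_rZ)\|\le\tfrac12\|Q(Z)\|,\qquad \|\Phi_sZ-Z\|\le C_r\|Q(Z)\|\quad(0\le s\le r).
$$

Iterating and summing a geometric series shows that $e$ is Lyapunov stable. Since $e$ is a limit point of $X(t)$, the solution converges to $e$. This contradicts the assumption that $I$ has interior points. □

**Remark 1.** Takada et al. (2012) count homoclinic orbits as oscillations. These are also excluded when $\Gamma<\Gamma_c$. For such an orbit, $J(-\infty,\infty)$ is finite by Lemma 2. Let the time interval of $\mathcal R$ exhaust $\mathbb R$. The three sides other than $\sigma=1$ then contribute zero in the limit, because both ends tend to the same point of $m$. Hence (17) gives $J(-\infty,\infty)\le\frac12J(-\infty,\infty)$, and the orbit is constant.

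### 4.3 The Kalman conjecture for delayed rings

We now assume that all constant linearizations are stable. Boundedness of solutions is then a conclusion.

**Theorem 2.** *Fix $\tau\ge0$ and compact intervals $\mathcal M_k\subset(0,\infty)$ and $\mathcal W_k\subset\mathbb R$ for $k=1,\dots,n$. Then the following two conditions are equivalent.*

*(i) For all constants $\mu_k\in\mathcal M_k$ and $w_k\in\mathcal W_k$, the linear system (7) is asymptotically stable.*

*(ii) There are $K,\varepsilon>0$ with the following property. Every system (2) with $g_k\in C^1(\mathbb R^2)$, $-\partial_1g_k\in\mathcal M_k$ and $\partial_2g_k\in\mathcal W_k$ has a unique equilibrium $X^*$, and all its solutions satisfy*

$$
\|X(t)-X^*\|\le Ke^{-\varepsilon t}\|X(0)-X^*\|\qquad(t\ge0).
$$

**Proof.** Only (i)⇒(ii) requires proof. Constants below depend only on $\tau$ and the intervals.

*Step 1: consequences of (i).* Put $d_k=\min\mathcal M_k$ and $\gamma_k=\max_{w\in\mathcal W_k}|w|$. For $\mu_k=d_k$, the characteristic equation is

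$$
\prod_k(s+d_k)=e^{-s\tau}\prod_kw_k .
$$

It has a nonnegative real root if $\prod w_k\ge\prod d_k$. By (i) and compactness, there is $\chi\in[0,1)$ such that $\prod w_k\le\chi\prod d_k$ for all admissible $w_k$.

One of the values $\pm\Gamma$ is an admissible product. If $-\Gamma$ is, then (i) and (5) give $\Gamma<\Gamma_c$. Otherwise $\Gamma<\prod d_k<\Gamma_c$. Any $\gamma_k$ that is zero can be increased slightly, so Lemma 2 applies in both cases.

The derivative $h'$ is a product of admissible ratios $w_k/\mu_k$. Hence $h'\le\chi$, and $h$ has exactly one fixed point. We translate the equilibrium to $0$, so that $g_*=0$ and $|\xi-h(\xi)|\ge(1-\chi)|\xi|$.

*Step 2: an a priori estimate.* By (14), $\|X(t)\|\le C\|\dot X(t)\|$ for $t\ge\tau$. Combining this with (6), (15) and (16), we obtain

$$
\int_0^T\|X(t)\|^2dt\le C\big(\|X(0)\|+\|X(T)\|\big)^2. \tag{18}
$$

For $\sigma\in[0,1]$, let $\Sigma_\sigma$ be the system in which $g_1(\xi,y)$ is replaced by $g_1(\xi,\sigma y)$. It satisfies Assumption 1 with the same bounds. Its map $h$ is $\xi\mapsto h(\sigma\xi)$, whose slope is at most $\chi$. Thus (18) holds uniformly in $\sigma$.

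*Step 3: continuation in $\sigma$.* We use a homotopy in the loop gain, as in Megretski and Rantzer (1997). Suppose all solutions of $\Sigma_\sigma$ tend to zero. Letting $T\to\infty$ in (18) and shifting time gives

$$
\int_s^\infty\|X\|^2\le C\|X(s)\|^2\qquad(s\ge0).
$$

By (6), $\|X(t)\|^2\le C\int_{t-1}^t\|X\|^2$ for $t\ge1$. Hence $\|X(t)\|\le C\|X(s)\|$ whenever $t\ge s$. Squaring and integrating over $s\in[0,t]$ gives $t\|X(t)\|^2\le C\|X(0)\|^2$. Therefore there is a time $t_1$, independent of $\sigma$ and of the $g_k$, such that

$$
\|X(t_1)\|\le\tfrac14\|X(0)\|. \tag{19}
$$

By Gronwall's inequality, solutions of $\Sigma_\sigma$ and $\Sigma_{\sigma'}$ with the same initial state differ at time $t_1$ by at most $C|\sigma-\sigma'|\,\|X(0)\|$. If $|\sigma-\sigma'|\le1/(4C)$, all solutions of $\Sigma_{\sigma'}$ satisfy $\|X(t_1)\|\le\frac12\|X(0)\|$, so they too tend to zero.

All solutions of $\Sigma_0$ tend to zero, because it is an open cascade of strictly damped stages. Finitely many steps lead to $\sigma=1$. Iterating (19) and using (6) proves (ii). □

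**Remark 2.** Theorem 2 applies, for example, to the ring $\dot x_k=-d_kx_k+w_k\tanh x_{k-1}(t-\tau_k)$ with $\prod w_k<0$. For arbitrary positive rates and constant delays, the origin is globally exponentially stable as soon as its linearization is asymptotically stable.

## 5 Analytic Conditions for Gene Regulatory Networks

### 5.1 Exact condition in terms of the maximal average gain

For the network (1), the rates $d_k$ are the $a_i$ and $b_i$. Given positive slope bounds $|f_i'|\le\bar\zeta_i$, define

$$
L_{\max}:=\prod_{i=1}^N\big(R_i^2\bar\zeta_i\big)^{1/N},\qquad
\bar L:=\prod_{i=1}^N\left[\Big(1+\frac{\omega_c^2}{a_i^2}\Big)\Big(1+\frac{\omega_c^2}{b_i^2}\Big)\right]^{1/(2N)}, \tag{20}
$$

with $\bar L=\infty$ if $N=1$ and $\tau=0$. Then $\Gamma<\Gamma_c$ is equivalent to $L_{\max}<\bar L$. When all genes share their degradation rates, $\bar L$ is the threshold in Corollary 1 of Takada et al. (2012).

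**Theorem 3.** *Fix $N$, and consider all networks (1) that satisfy*

$$
a_i\ge\underline a_i,\quad b_i\ge\underline b_i,\quad c_i\le\bar c_i,\quad\beta_i\le\bar\beta_i,\quad|f_i'|\le\bar\zeta_i,\quad\tau\le\bar\tau,
$$

*where $\bar\tau\ge0$ and the other bounds are positive. Then the following three conditions are equivalent.*

*(i) $L_{\max}<\bar L$ at the extreme parameters $(\underline a_i,\underline b_i,\bar c_i,\bar\beta_i,\bar\zeta_i,\bar\tau)$.*

*(ii) Every solution of every network in the class converges to an equilibrium.*

*(iii) No negative feedback network in the class has a nonconstant periodic solution.*

**Proof.** (i)⇒(ii): Every member satisfies Assumption 1 with the extreme values of $d_k$ and $\gamma_k$ and some $A$. Decreasing $\tau$ increases $\omega_c$, and hence $\Gamma_c$. Solutions are bounded, so Theorem 1 applies.

(ii)⇒(iii) is immediate.

(iii)⇒(i): Suppose $L_{\max}\ge\bar L$ at the extreme parameters. Choose slopes $\zeta_i$ with $|\zeta_i|\le\bar\zeta_i$ and $\prod_iR_i^2\zeta_i=-\bar L^N$. Choose positive bounded $C^1$ functions $f_i$ with $0<|f_i'|\le|\zeta_i|$ and

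$$
f_i(p)=R_i^{-2}+\zeta_i(p-1)\quad\text{near }p=1 .
$$

This network has negative feedback and an equilibrium with all $p_i=1$. Near that equilibrium it is affine, with characteristic roots $\pm j\omega_c$. It therefore has small sinusoidal solutions. □

**Remark 3.** Proposition 4 of Takada et al. (2012) decides robust local instability at the fastest degradation, the weakest gains and the shortest delays. Theorem 3 shows that the opposite extreme decides robust global convergence of the nonlinear network.

Only the slopes that a solution eventually visits matter.

**Corollary 1.** *Consider a solution of (1) that does not converge to an equilibrium, and put $I_i:=[\liminf p_i,\limsup p_i]$. Then*

$$
\prod_{i=1}^NR_i^2\max_{I_{i-1}}|f_i'|\ge\bar L^N .
$$

**Proof.** Otherwise the strict reverse inequality persists on slightly larger intervals in $\mathbb R_+$, which contain the solution after some time. Replace each $f_i$ outside its interval by its affine continuation, and apply Theorem 1. □

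### 5.2 Conditions for Hill functions

Let each $f_i$ be $1/(1+p^{\nu_i})$ or $p^{\nu_i}/(1+p^{\nu_i})$, with $\nu_i>1$. The largest absolute slope of either function is

$$
\kappa(\nu):=\frac{\nu^2-1}{4\nu}\Big(\frac{\nu+1}{\nu-1}\Big)^{1/\nu}.
$$

It is attained only at the inflection point $p^\nu=(\nu-1)/(\nu+1)$. Theorem 3 gives a condition that requires no computation of an equilibrium.

**Corollary 2.** *Consider the network (1) with Hill functions, any pattern of activation and repression, and any nonnegative basal transcription rates added to the $f_i$. Then every solution converges to an equilibrium if*

$$
\prod_{i=1}^NR_i^2\,\kappa(\nu_i)<\bar L^N. \tag{21}
$$

Now assume negative feedback and no basal transcription. The equilibrium is unique, and its average gain is

$$
L:=\prod_{i=1}^N\big|R_i^2f_i'(p_{i-1}^*)\big|^{1/N}\le L_{\max}.
$$

The condition $L>\bar L$ implies oscillations (Takada et al., 2012), and in fact the existence of a periodic orbit (Ivanov and Lani-Wayda, 2024).

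We call the network *centered* if $p_{i-1}^*$ is the inflection point of $f_i$ for every $i$. In that case $L=L_{\max}$, with $\bar\zeta_i=\kappa(\nu_i)$. The next theorem closes the gap between the two conditions on a full neighborhood of a centered network at its stability limit.

**Theorem 4.** *Consider a centered negative feedback network (1) with Hill functions, $\nu_i>1$, and $L=\bar L$. Fix its delays and its pattern of activation and repression. Then its parameters $(a_i,b_i,c_i,\beta_i,\nu_i)_{i=1}^N$ have a neighborhood in which the following statements hold.*

*(i) If $L\le\bar L$, the equilibrium is globally asymptotically stable.*

*(ii) If $L>\bar L$, there is exactly one nonconstant periodic orbit. It is orbitally asymptotically stable, and every solution converges to it or to the equilibrium.*

The proof is given in Appendix A.

**Remark 4.** Such centered networks exist for every negative sign pattern and all degradation rates and delays with $\bar L<\infty$. Take a common Hill coefficient $\nu$, and choose the $R_i$ so that the inflection points form the equilibrium. With $N_r\ge1$ repressors,

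$$
L^N=\Big(\frac{\nu-1}{2}\Big)^{N_r}\Big(\frac{\nu+1}{2}\Big)^{N-N_r}.
$$

This equals $\bar L^N$ for exactly one $\nu>1$.

## 6 Numerical Example and Biological Insight

### 6.1 A ring of three repressors

Let $N=3$, $a_i=b_i=1$ and $\tau=1.5$. Then (3) and (20) give $\omega_c\approx0.439$ and $\bar L\approx1.193$. Table 1 compares three thresholds for identical repressors. The first and last are computed from

$$
R^2=\Big(\frac{L}{\nu-L}\Big)^{1/\nu}\frac{\nu}{\nu-L},
$$

which is Lemma 3 of Takada et al. (2012).

**Table 1:** Approximate thresholds for $R^2$.

| $\nu$ | Convergence by $L<1$ | Convergence by (21) | Oscillations by $L>\bar L$ |
|---|---|---|---|
| 2 | $R^2<2.00$ | $R^2<1.84$ | $R^2>3.01$ |
| 3 | $R^2<1.19$ | $R^2<1.42$ | $R^2>1.45$ |
| 4 | $R^2<1.01$ | $R^2<1.12$ | $R^2>1.15$ |

For $\nu=3$ and $\nu=4$, condition (21) comes within three percent of the onset of instability. For $\nu=2$ it is conservative, because the equilibrium lies far from the inflection point. Condition (21) remains valid when the $R_i$ differ, provided that $R$ denotes their geometric mean.

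### 6.2 Biological insight

By Theorem 3, no choice of shapes of the regulation functions can produce a rhythm when $L_{\max}<\bar L$. This includes regulators that activate at low concentration and repress at high concentration. Such a network may have several equilibria, but every solution converges to one of them.

Corollary 1 constrains oscillations that coexist with a stable equilibrium. In a negative feedback ring, the concentration ranges of any sustained oscillation must contain levels at which the frozen linearization is not asymptotically stable.

## 7 Conclusion

We have shown that one linear system decides whether given slope bounds exclude oscillations in a cyclic network with constant delays. Below its stability limit, every bounded solution converges, whatever the number and the signs of the nonlinearities. This yields the Kalman conjecture for strictly damped delayed rings. It also shows that the instability condition of Takada et al. is necessary and sufficient for oscillations near centered negative feedback Hill networks at their stability limit.

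For an individual Hill network outside these neighborhoods, the range $L\le\bar L\le L_{\max}$ is not settled here. The Hes7 mutant studied by Takada et al. (2012) lies in this range.

## A Proof of Theorem 4

Let $\mathbf p^\circ$ be the given parameter vector. At $\mathbf p^\circ$ we have $\Gamma=\Gamma_c$ and $n=2N\ge2$.

We use the Hopf bifurcation theorem and the Floquet criterion for orbital stability of delay equations (Hale and Verduyn Lunel, 1993; Diekmann et al., 1995). We also use the following Poincaré–Bendixson theorem (Mallet-Paret and Smith, 1990; Mallet-Paret and Sell, 1996). In a $C^1$ system (2) with nonvanishing $\partial_2g_k$, the omega-limit set of a bounded solution is a nonconstant periodic orbit if it contains no equilibrium.

*Step 1: local behavior.* At $\mathbf p^\circ$, the roots $\pm j\omega_c$ are simple and all other roots have negative real part. Differentiating (5) gives

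$$
s':=\frac{ds}{d\log\Gamma}\Big|_{s=j\omega_c}=\Big(\tau+\sum_{k=1}^n\frac1{d_k+j\omega_c}\Big)^{-1},\qquad\operatorname{Re}s'>0 .
$$

At the inflection point, $f_i''=0$ and $f_i'''/f_i'=-(\nu_i^2-1)/(2p^2)<0$. Thus the system has no quadratic terms.

Let $y_i\neq0$ be the protein components of the critical eigenvector, and let $z$ be the complex amplitude. The resonant cubic terms act on the eigenvector as relative changes $f_i'''|y_{i-1}|^2|z|^2/(2f_i')$ of the slopes. The normal form $\dot z=j\omega_cz+cz|z|^2+\cdots$ therefore has

$$
c=s'\sum_{i=1}^N\frac{f_i'''}{2f_i'}|y_{i-1}|^2,\qquad\operatorname{Re}c<0 .
$$

The bifurcation is supercritical. Near $\mathbf p^\circ$, the real part of the critical roots has the sign of $L-\bar L$. Hence there is a fixed open neighborhood $\mathcal U$ of the equilibrium such that, for all nearby parameters, (i) and (ii) hold for the solutions that enter $\mathcal U$.

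*Step 2: at $\mathbf p^\circ$, every nonconstant periodic orbit is orbitally asymptotically stable.* Suppose an orbit $x$ of period $T_0$ is not. By the Floquet criterion, its variational equation has a complex solution $v$ on $\mathbb R$, independent of $u:=\dot x$, such that

$$
v(t+T_0)=\lambda v(t)+\lambda'u(t),\qquad|\lambda|\ge1 .
$$

Form the minors of $u$ and $v$ as in Lemma 1, now with $q=1$. A time shift by $T_0$ multiplies them by $\lambda$. The least constant $M$ for which (13) holds for all $t\le0$ is therefore finite and positive.

For $t\le0$, define the nonnegative gaps

$$
\delta_{kl}:=M\bar D_{kl}-|D_{kl}|,\qquad\epsilon_k:=M\bar E_k-|E_k| .
$$

We claim that some $\delta_{kl}$ with $1\le k<l\le n$ vanishes at some $t_1\le0$. Otherwise these gaps have a positive lower bound on $[-T_0,0]$, and hence on $(-\infty,0]$. By (9)–(12),

$$
\partial_t\epsilon_k\ge-d_k\epsilon_k+\rho_k\epsilon_{k-1},\qquad\epsilon_0\ge0,\qquad\epsilon_k(s,s)=\delta_{kn}(s).
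$$

It follows that $\epsilon_k\ge c_0>0$ for $1\le k<n$, and then that $\epsilon_n(t,s)\ge c_1(t-s)$ with $c_1>0$. Thus $M$ could be decreased, which is a contradiction.

Choose such a pair $(k,l)$ with $k+l$ minimal. By (9) and (11),

$$
\dot\delta_{kl}\ge-(d_k+d_l)\delta_{kl}
+\big(\rho_kM\bar D_{k-1,l}-|w_kD_{k-1,l}|\big)
+\big(\rho_lM\bar D_{k,l-1}-|w_lD_{k,l-1}|\big).
$$

The two brackets are continuous, and they are at least $\rho_k\delta_{k-1,l}\ge0$ and $\rho_l\delta_{k,l-1}\ge0$, respectively. Since $\delta_{kl}\ge0$ and $\delta_{kl}(t_1)=0$, both brackets vanish for all $t\le t_1$. Minimality forces $(k,l)=(1,2)$.

As $\bar D_{02}=\sin\varphi_2>0$, the first bracket then gives $|w_1(t)|=\rho_1$ for all $t\le t_1$. Hence $x_0$ stays at the inflection point of $f_1$. A periodic solution with constant $x_0$ is constant, which is a contradiction.

*Step 3: global stability at $\mathbf p^\circ$.* By Step 1, the basin $\mathcal B$ of the equilibrium is relatively open in the connected cone of nonnegative states. Suppose it is not the whole cone. Then its relative boundary $\partial\mathcal B$ is nonempty, closed and forward invariant, and contains no equilibrium.

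Every solution is eventually bounded away from zero. Indeed, the input of a repressed gene is bounded, so its production has a positive lower bound, and this bound propagates around the ring. The Poincaré–Bendixson theorem therefore applies and gives a nonconstant periodic orbit in $\partial\mathcal B$. By Step 2 this orbit attracts a neighborhood of itself. That is impossible, because every such neighborhood meets $\mathcal B$.

*Step 4: nearby parameters.* For parameters near $\mathbf p^\circ$, all solutions eventually enter one compact set $\mathcal K$ of nonnegative states, defined by a bound on the values and a Lipschitz bound. By Step 3 and compactness, the solution map at $\mathbf p^\circ$ sends $\mathcal K$ into $\mathcal U$ at some fixed time. By continuous dependence, the same holds for nearby parameters. Every solution thus enters $\mathcal U$, and Step 1 completes the proof. □

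## References

Ahsen, M. E., Özbay, H., and Niculescu, S.-I. (2014). On the analysis of a dynamical model representing gene regulatory networks under negative feedback. *Int. J. Robust Nonlinear Control*, 24, 1609–1627.

Anikushin, M., and Romanov, A. (2026). Quadratic Bendixson criterion for delay systems: a numerical implementation. arXiv:2611.12972.

Arcak, M., and Sontag, E. D. (2006). Diagonal stability of a class of cyclic systems and its connection with the secant criterion. *Automatica*, 42, 1531–1537.

Barabanov, N. E. (1988). On the Kalman problem. *Siberian Math. J.*, 29, 333–341.

Cho, Y.-S., and Narendra, K. S. (1968). An off-axis circle criterion for stability of feedback systems with a monotonic nonlinearity. *IEEE Trans. Automat. Control*, 13, 413–416.

Diekmann, O., van Gils, S. A., Verduyn Lunel, S. M., and Walther, H.-O. (1995). *Delay Equations*. Springer.

Elowitz, M. B., and Leibler, S. (2000). A synthetic oscillatory network of transcriptional regulators. *Nature*, 403, 335–338.

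Fitts, R. E. (1966). Two counterexamples to Aizerman's conjecture. *IEEE Trans. Automat. Control*, 11, 553–556.

Goodwin, B. C. (1965). Oscillatory behavior in enzymatic control processes. *Adv. Enzyme Regul.*, 3, 425–438.

Hale, J. K., and Raugel, G. (1992). Convergence in gradient-like systems with applications to PDE. *Z. Angew. Math. Phys.*, 43, 63–124.

Hale, J. K., and Verduyn Lunel, S. M. (1993). *Introduction to Functional Differential Equations*. Springer.

Hirata, H., et al. (2004). Instability of Hes7 protein is crucial for the somite segmentation clock. *Nature Genetics*, 36, 750–754.

Ivanov, A. F., and Lani-Wayda, B. (2024). The strong unstable manifold and periodic solutions in differential delay equations with cyclic monotone negative feedback. arXiv:2408.06548.

Jovanović, M. R., Arcak, M., and Sontag, E. D. (2008). A passivity-based approach to stability of spatially distributed systems with a cyclic interconnection structure. *IEEE Trans. Automat. Control*, 53, 75–86.

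Kalman, R. E. (1957). Physical and mathematical mechanisms of instability in nonlinear automatic control systems. *Trans. ASME*, 79, 553–566.

Li, M. Y., and Muldowney, J. S. (1995). On R. A. Smith's autonomous convergence theorem. *Rocky Mountain J. Math.*, 25, 365–379.

Mallet-Paret, J., and Nussbaum, R. D. (2013). Tensor products, positive linear operators, and delay-differential equations. *J. Dynam. Differential Equations*, 25, 843–905.

Mallet-Paret, J., and Sell, G. R. (1996). The Poincaré–Bendixson theorem for monotone cyclic feedback systems with delay. *J. Differential Equations*, 125, 441–489.

Mallet-Paret, J., and Smith, H. L. (1990). The Poincaré–Bendixson theorem for monotone cyclic feedback systems. *J. Dynam. Differential Equations*, 2, 367–421.

Megretski, A., and Rantzer, A. (1997). System analysis via integral quadratic constraints. *IEEE Trans. Automat. Control*, 42, 819–830.

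Smith, R. A. (1986). Some applications of Hausdorff dimension inequalities for ordinary differential equations. *Proc. Roy. Soc. Edinburgh Sect. A*, 104, 235–259.

Takada, M., Hori, Y., and Hara, S. (2012). Existence of oscillations in cyclic gene regulatory networks with time delay. arXiv:1212.6325.

Wang, L., De Leenheer, P., and Sontag, E. D. (2010). Conditions for global stability of monotone tridiagonal systems with negative feedback. *Systems Control Lett.*, 59, 130–138.
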